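# The Memory Cost of One Query per Sample in Finite-Sum Compositional Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods for compositions of finite sums either query each sampled component twice, as C-SVRG does, or query it once and remember past answers, as C-SAG does. We determine how much memory the second query is worth. Let the objective be strongly convex with condition number $\kappa$, with $m$ inner and $n$ outer components. In high dimension, with one query per sample and as many bits as $s\le m+n$ vectors occupy, the optimal oracle query complexity is
$$\tilde\Theta\Big((m+n)\big(1+\sqrt\kappa/s^{1/4}\big)\Big).$$
The lower bound holds for arbitrary randomized algorithms, which may sketch, quantize or otherwise encode what they see. With nearly linear memory, no such algorithm improves on accelerated full gradient descent by more than logarithmic factors. For $\kappa\ge\sqrt{m+n}$, matching what two queries achieve requires essentially a full table. The main tool is an inequality showing that weak correlations multiply when a memory-bounded algorithm tries to apply a product of random rotations.

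**Keywords:** Compositional Finite-sum Optimization · Stochastic Average Gradient · Oracle Complexity · Memory Lower Bounds

## 1 Introduction

Policy evaluation, risk-averse portfolio selection and several estimation problems ask for the minimizer of a composition of two averages [26, 15]. Following [12], we call these FS-CEVF problems (finite-sum compositions of expected value functions). It is customary to assume that the composition is strongly convex, while its components need not be convex.

Lian et al. [15] obtained linear convergence by extending SVRG [14] to this setting. Their method, C-SVRG, evaluates each sampled component at two points. Hsieh et al. [12] extended SAG [22] instead. Their method, C-SAG, evaluates each sampled component once and keeps a table of earlier answers, which halves the queries per iteration. Zhang and Xiao [28] later proved a bound of $\tilde O(m+n+(m+n)^{2/3}\kappa)$ for another table-based method. For ordinary sums with nonconvex components, acceleration gives $\tilde O(n+n^{3/4}\sqrt\kappa)$ [1].

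The comparison in [12] counts queries but does not charge for the table. Is the table necessary? How fast can a method be if it keeps only part of the table, or a compressed version?

The lower bounds we know do not answer these questions. Those for finite sums [27, 29, 20] do not restrict memory. Arjevani et al. study oracles that accept several points per sample [5] or conceal the sampled index [4], again without a memory constraint. The memory–query trade-offs of [17, 19] concern an exact oracle for a single nonsmooth function. The closest phenomenon is the streaming switching lemma [13, 8, 24], which limits the ability of a small memory to detect repeated samples.

We answer both questions up to logarithmic factors. Theorem 1 gives a single-query method for every memory budget. Theorem 2, our main result, shows that no encoding of the memory does better.

The difficulty is that an algorithm need not store whole gradients. A small sketch gives a weak correlation with a hidden direction, and in the standard convex hard instances a weak correlation already uncovers the next direction. We therefore separate consecutive hidden directions by a product of logarithmically many random rotations. We prove that in the time available, the attainable correlation decays geometrically along the product, whatever the algorithm has memorized beforehand.

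Several ingredients are borrowed. The chain with dead zones is due to Woodworth and Srebro [27]. Peng et al. [20] give each component a weak copy of a signal that the average recovers exactly, and we do this with matrices. Our algorithm uses the normalized steps of SPIDER [9], a binary-tree estimator similar to that of [6], and proximal point acceleration [10, 16].

Section 2 defines the problem and the model. Section 3 describes the algorithm. Section 4 states the matching bounds, and Section 5 discusses them. Complete proofs are in the Appendix.

## 2 Finite-Sum Composition with Bounded Memory

### 2.1 Problem Formulation

We consider
$$\min_{x\in\mathbb R^p} f(x)=F(G(x)),\qquad G=\frac1m\sum_{j=1}^mG_j,\qquad F=\frac1n\sum_{i=1}^nF_i,\tag{1}$$
where $G_j:\mathbb R^p\to\mathbb R^q$ and $F_i:\mathbb R^q\to\mathbb R$. Write $\bar n=m+n$.

A **single-query algorithm with $S$ bits** has a state in $\{0,1\}^S$ and runs for a fixed number of steps. Each step has three parts.

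1. From its state, the algorithm chooses an inner query $x$ or an outer query $y$.
2. The oracle then draws a fresh uniform index. It returns $(j,G_j(x),\partial G_j(x))$ or $(i,F_i(y),\nabla F_i(y))$, respectively.
3. The algorithm computes its next state from the current state and the reply.

The output is a function of the final state. All these maps are arbitrary measurable functions. They may depend on the step number and on a random seed, neither of which counts as memory. Replies are exact, queries are unbounded, and computation within a step is free.

### 2.2 Example: C-SAG and the Full Gradient Method

C-SAG can fix each query point before drawing the corresponding index. Its finite-precision implementations are therefore single-query algorithms. Its periodic refresh can be performed by sampling until all indices have appeared, at the cost of a logarithmic factor. The same device implements Nesterov's method with $\tilde O(\bar n\sqrt\kappa)$ queries and a few stored vectors.

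### 2.3 Example: C-SVRG

C-SVRG needs the same component at the current point and at a reference point. A single-query algorithm can form such a difference by storing one answer and waiting for its index to return. More storage means less waiting, which is the source of the trade-off.

## 3 Compositional Dyadic Average Gradient Method

### 3.1 Differences from Single Queries

Let $\phi_1,\dots,\phi_{n'}$ denote one of the families
$$x\mapsto G_j(x),\qquad y\mapsto\nabla F_i(y),\qquad (x,Q)\mapsto\partial G_j(x)^TQ.$$
One query evaluates a random member of the family. Fix integers $K,\Lambda\ge1$. We use two procedures.

**Full$(z)$** queries $z$ until all indices have appeared and returns the average of the $\phi_i(z)$. It keeps a running sum and one bit per index.

**Diff$(z,z',v)$**, for $2^v\le K$, sets $b=\Lambda4^v$ and $b'=\min\{n',\Lambda K2^v\}$. It queries $z'$ until it has stored the values of $b'$ distinct components. It then queries $z$ until $\min\{b,n'\}$ distinct stored indices have reappeared.

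By symmetry, these indices form a uniform ordered sample without replacement. We convert them into $b$ independent uniform indices: each new sample repeats each previously used index with probability $1/n'$, and otherwise takes the next unused one. The procedure returns the average of $\phi_i(z)-\phi_i(z')$ over these $b$ samples.

### 3.2 From C-SAG to C-DAG

**Notations.** For $t\ge1$, let $2^{v(t)}$ be the largest power of two dividing $t$, and let $t^-=t-2^{v(t)}$. Along a sequence $z_0,z_1,\dots$, we track the average of a family by
$$\hat\phi_0=\mathrm{Full}(z_0),\qquad \hat\phi_t=\hat\phi_{t^-}+\mathrm{Diff}(z_t,z_{t^-},v(t)).\tag{2}$$

**C-DAG Algorithm.** Like C-SAG, our method keeps three estimates and refreshes them periodically. The three tables are replaced by (2). One epoch halves a bound on the gradient of $\varphi_w(x)=f(x)+\frac\tau2\|x-w\|^2$.

> **Algorithm 1** (one epoch of C-DAG)
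>
> **Require:** $w,\tau,\gamma,r$, and $x_0$ with $\|\nabla\varphi_w(x_0)\|\le2\gamma$.
>
> For $t=0,\dots,K$:
> 1. Estimate $V_t\approx G(x_t)$ by (2).
> 2. Estimate $Q_t\approx\nabla F(V_t)$ by (2).
> 3. Estimate $g_t\approx\partial G(x_t)^TQ_t$ by (2).
> 4. Set $e_t=g_t+\tau(x_t-w)$. If $\|e_t\|\le3\gamma/4$, return $x_t$.
> 5. Set $x_{t+1}=x_t-\frac r2\,e_t/\|e_t\|$, rounded to within $r/20$.

Repeated epochs compute the proximal point of $w$. C-DAG uses them to run Nesterov's method, from the origin, on the Moreau envelope $f_\tau(w)=\min_x\varphi_w(x)$.

### 3.3 Oracle Query Complexity of an Epoch

By the coupon collector bound, the expected cost of Diff is at most
$$\Big(b'+\min\{b,n'\}\frac{n'}{b'}\Big)(1+\log n')\le\Big(2\Lambda K2^v+\frac{n'2^v}{K}\Big)(1+\log n').$$
Each value of $v$ occurs at most $K/2^v$ times. An epoch therefore costs
$$O\big((\Lambda K^2+\bar n)\log(2K)\log\bar n\big)\tag{3}$$
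queries in expectation. It stores $O(\Lambda K^2)$ vectors inside Diff and $O(\log 2K)$ vectors outside it. No Jacobian is stored.

## 4 Complexity Analysis

Let $x^*$ minimize (1). We assume:

- **(a) Strongly convex objective.** $f$ is $\mu$-strongly convex.
- **(b) Bounded inner Jacobians.** $\|\partial G_j(x)\|\le B_G$ for all $j,x$.
- **(c) Lipschitz outer gradients.** Each $\nabla F_i$ is $L_F$-Lipschitz.
- **(d) Lipschitz chain rule.** Each map $x\mapsto\partial G_j(x)^T\nabla F(G(x))$ is $L$-Lipschitz, where $L=B_G^2L_F$.
- **(e) Scale.** $\|x^*\|\le R$, $\|G_j(0)\|\le\Gamma B_GR$ and $\|\nabla F_i(0)\|\le\Gamma B_GL_FR$, where $\Gamma\ge1$.

Conditions (a)–(c) are those of [12]. Condition (d) is automatic for affine $G_j$, and it follows from the assumptions of [15] after enlarging $L_F$. Condition (e) gives a meaning to finite precision.

Put $\kappa=L/\mu$. Up to rescaling, the class depends only on $m,n,p,q,\kappa,\Gamma$. An algorithm *has accuracy $\epsilon$* if, on every instance, its output satisfies $\|\hat x-x^*\|\le\epsilon R$ with probability at least $2/3$. Tildes hide powers of $\ell=\log(\bar n\kappa\Gamma/\epsilon)$.

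**Theorem 1** (Convergence of C-DAG). *For $1\le s\le\bar n$ and $0<\epsilon\le1/4$, C-DAG with suitable parameters is a single-query algorithm with $\tilde O(s(p+q))+\bar n$ bits that reaches accuracy $\epsilon$ in*
$$\tilde O\Big(\bar n\big(1+\sqrt\kappa/s^{1/4}\big)\Big)$$
*queries.*

**Theorem 2** (Memory–query lower bound). *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$\kappa\ge2,\quad \bar n\ge C\log^2(\bar n\kappa),\quad 1\le s\le\bar n,\quad \Gamma\ge(\bar n\kappa)^C,\quad p\ge e^{C\log^2(\bar n\kappa)},\quad q=p+1.$$
*Then every single-query algorithm with $s(p+q)$ bits and accuracy $1/4$ makes at least*
$$c\,\bar n\Big(1+\frac{\sqrt\kappa}{s^{1/4}\log^5(\bar n\kappa)}\Big)$$
*queries.*

*Proof outline.* (i) We bound what a small memory can learn about a product of sums of Gaussian matrices from additively masked replies. (ii) Integration by parts transfers the bound to a product of hidden rotations. (iii) We build a strongly convex chain in which every link requires this product to be applied to a new vector. (iv) We show that the $\tilde\Omega(\sqrt\kappa/s^{1/4})$ links cost $\tilde\Omega(\bar n)$ queries each. The Appendix gives the details.

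**Corollary 1** (The value of the second query). *Under the conditions of Theorem 2:*

1. *With $\tilde\Theta(s(p+q))$ bits, the single-query complexity is $\tilde\Theta(\bar n(1+\sqrt\kappa/s^{1/4}))$. In particular, accelerated full gradient descent is optimal, up to logarithms, for $\tilde O(p+q)$ bits.*
2. *If $\kappa\ge\sqrt{\bar n}$, a single-query algorithm needs $\tilde\Omega(\bar n(p+q))$ bits to reach complexity $\tilde O(\bar n^{3/4}\sqrt\kappa)$. With two queries per sampled index, $\tilde O(p+q)$ bits suffice.*

*Proof.* Only the last sentence does not follow directly from the theorems. Run C-DAG with $s=\bar n$, and implement Diff by $b$ pairs of queries and a running sum. Bound (3) still holds, and the $\bar n\le p$ bits used by Full fit in the budget. ∎

## 5 Summary and Discussion

C-SAG exchanges a query for memory, and we have found the rate of this exchange. Memory for $s$ vectors gives a speed-up of $s^{1/4}$ over accelerated full gradient descent, until the cost falls to $\tilde O(\bar n)$. No compression scheme gives more. When $n\ge m$, the hard instance is an ordinary finite sum, so the result also applies to SAG, SAGA and their compressed variants on sums of nonconvex functions.

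The bound is a worst-case statement. It does not exclude the savings available for linear models [22]. Our instance has quasi-polynomial dimension and nonconvex components, and we have not optimized the logarithms. The proof does not cover convex components or sampling without replacement.

## Appendix

### Preliminaries

The letters $c,C$ denote absolute constants that may change between occurrences. Matrix norms are operator norms unless marked $F$. Let $\gamma_d$ be the law of a $d\times d$ matrix $W$ with independent $N(0,1/d)$ entries. Then $\Pr(\|W\|>3)\le e^{-d/2}$ and $\mathbb E\|W\|^4\le C$ [7].

We use standard properties of relative entropy [3], including the variational inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g$. Suppose $\mathrm{KL}(Q\|\gamma_d)=H$, and let $\mathcal L$ be a linear map into $\mathbb R^d$ with $\|\mathcal LW\|\le\|W\|_F$. Taking $g$ linear, and then $g=d\|\mathcal LW\|^2/4$, gives
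$$\|\mathbb E_QW\|_F^2\le2H/d,\qquad \mathbb E_Q\|\mathcal LW\|^2\le2+4H/d.\tag{4}$$
The first inequality also holds for tuples of independent matrices.

Finally, suppose $M$ takes at most $e^b$ values. Conditioning on $M=z$ gives a law whose relative entropy with respect to the original law is at most $\log(1/\Pr(M=z))$. At the random value $z=M$, this bound has mean at most $b$, and it exceeds $b+t$ with probability at most $e^{-t}$. We call this the *counting bound*.

### Proof of Theorem 1

Rescale so that $B_G=1$ and $L_F=L$. Take
$$K=\lceil80\sqrt s\rceil,\qquad \tau=80L/K,\qquad r=\gamma/(4L),\qquad \Lambda=\lceil C\ell^3\rceil.$$

**Tracking.** Suppose $\|\phi_i(z_t)-\phi_i(z_{t^-})\|\le2^{v(t)}\Delta$ for all $i$. By Hoeffding's inequality in Hilbert space [21], conditionally on the past, the error of Diff exceeds $\eta\Delta$ with probability at most $2e^{-\Lambda\eta^2/8}$. Take $\eta^{-1}=12(1+\log_2K)$. A union bound covers all calls in the run with probability $0.9$. Each estimate (2) contains at most $1+\log_2K$ differences. Allowing another $\Delta/12$ for rounding, its error is at most $\Delta/6$.

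Steps have length at most $r$. We apply this bound to the three families in turn.

- With $\Delta=r$, we get $\|V_t-G(x_t)\|\le r/6$.
- The second family then admits $\Delta=2Lr$, so $\|Q_t-\nabla F(G(x_t))\|\le Lr/2$.
- By (b) and (d), the third family also admits $\Delta=2Lr$, so $\|g_t-\nabla f(x_t)\|\le Lr=\gamma/4$.

**One epoch.** A returned point satisfies $\|\nabla\varphi_w\|\le\gamma$. The function $\varphi_w$ is $2L$-smooth, so each move decreases it by at least
$$0.45r\cdot\tfrac34\gamma-0.55r\cdot\tfrac14\gamma-L(0.55r)^2>\gamma^2/(40L).$$
By strong convexity, the initial gap is at most $2\gamma^2/\tau=K\gamma^2/(40L)$. Hence the epoch returns a point.

**Acceleration.** The envelope $f_\tau$ has minimizer $x^*$. It is $\tau$-smooth and $\mu'$-strongly convex, with $\mu'=\mu\tau/(\mu+\tau)$. If $\|\nabla\varphi_w(x)\|\le\epsilon'$, then $\tau(w-x)$ is within $\epsilon'$ of $\nabla f_\tau(w)$, and the resulting gradient step is $x$ itself. By [23, Proposition 4], Nesterov's iterates $x^k$ with such errors satisfy
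$$\sqrt{f_\tau(x^k)-f^*}\le\big(1-\sqrt{\mu'/\tau}\big)^{k/2}\sqrt{2(f_\tau(0)-f^*)}+k\epsilon'\sqrt{2/\mu'}.$$
Thus $O(\ell\sqrt{1+\tau/\mu})$ iterations with $\epsilon'=e^{-C\ell}LR$ suffice. Each needs $O(\ell)$ epochs, starting from $x_0=w$ and $2\gamma=L(\|w\|+R)$. Since $\tau\le L/\sqrt s$, (3) gives the claimed bound in expectation. Stopping at ten times this bound loses probability at most $0.1$.

**Memory.** On the successful event, (e) implies that every stored vector has norm at most $e^{O(\ell)}$ times the accuracy it needs. We abort if this fails. Rounding to a Euclidean net takes $O((p+q)\ell)$ bits per vector, and we store $O(s\ell^3)$ vectors. ∎

### Proof of Theorem 2

#### (i) Masked streams

Let $[\nu]$ be partitioned into *layers* $I_1,\dots,I_D$, with $\nu\ge16D$. Its elements are called *cells*. Put $t_0=\lfloor\nu/(16D)\rfloor$. Throughout (i) and (ii), $\bar s\ge1$ and $d\ge(\bar s\nu)^{CD}$ for a large constant $C$.

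Cell $i$ holds $X_i=(W_i,\xi_i)$. Here $W_i\sim\gamma_d$, the *mask* $\xi_i\sim N(0,\sigma^2I)$ has any finite dimension, and all these variables are independent. A **masked stream** is a process $M_t$ with at most $e^{\bar sd}$ states, of the following form.

- $M_0$ is an arbitrary randomized function of $X=(X_i)_i$.
- A vector $u$ is uniform on the unit sphere of $\mathbb R^d$, independently of $(X,M_0)$.
- At step $t$, a fresh uniform cell $i$ sends $y=\xi_i+h_t(u,M_t,i,W_i)$, where $\|h_t\|^2\le\sigma^2d/\nu$.
- $M_{t+1}$ is a function of $(t,u,M_t,i,y)$ and fresh randomness.

Let $U_i$ be the image of $W_i$ under a fixed orthogonal projection of matrix space, which may depend on $i$. Put $\Sigma_l=\sum_{i\in I_l}U_i$. For a word $w=(w_{k+1},\dots,w_{l-1})$ with $w_j\in I_j$, put $U_w=U_{w_{l-1}}\cdots U_{w_{k+1}}$. The empty word gives the identity.

The first lemma is a crude analogue of Haagerup's inequality [11].

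**Lemma 1.** *With probability at least $1-e^{-d/4}$, for all $0\le k<l\le D$ and all real coefficients $\theta=(\theta_w)$,*
$$\Big\|\sum_w\theta_wU_w\Big\|\le3^{l-k}\|\theta\|_2.\tag{5}$$

*Proof.* For fixed matrices $Q_i$, the sum $\sum_iW_iQ_i$ has the law of $W(\sum_iQ_i^TQ_i)^{1/2}$. Its norm is therefore at most $3(\sum_i\|Q_i\|^2)^{1/2}$, except with probability $e^{-d/2}$. Since $W_i-U_i$ is independent of $U_i$, Anderson's inequality [2] gives the same bound for $\sum_iU_iQ_i$.

Fix $\theta$ and induct on word length, grouping words by their last letter. This gives the bound $3^{l-1-k}\|\theta\|_2$, except with probability $\nu^De^{-d/2}$. A $1/2$-net of at most $5^{\nu^D}$ unit vectors makes the bound uniform in $\theta$, at the cost of a factor two. A union bound over the net and over $k,l$ finishes the proof. ∎

The vector $\Sigma_D\cdots\Sigma_1u$ can have squared norm of order $(\nu/D)^D$. The next lemma shows that the part known to the stream is governed by $\bar s$ instead of $\nu$.

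**Lemma 2.** *For every masked stream and every $t\le t_0$,*
$$\mathbb E\big\|\mathbb E[\Sigma_D\cdots\Sigma_1u\mid u,M_t]\big\|^2\le30\,(1000\bar s)^D.$$

*Proof.* In the analysis, we reveal the data $X_J$ of a set $J$ of cells. A *$J$-pattern* of length $l$ is a sequence $\pi$ with $\pi_k\in(I_k\cap J)\cup\{*\}$ for $k\le l$. Define
$$V_\pi^J=T_l\cdots T_1u,\qquad T_k=\begin{cases}U_{\pi_k},&\pi_k\ne*,\\ \sum_{i\in I_k\setminus J}U_i,&\pi_k=*.\end{cases}$$
Let $\Pi_l(J)$ be the set of patterns of length $l$ ending in $*$. The set $\Pi_0(J)$ contains only the empty pattern, whose vector is $u$.

For fixed $J$ and $t$, write
$$Z=(u,M_t,X_J),\qquad \Delta_iV=\mathbb E[V\mid Z,X_i]-\mathbb E[V\mid Z].$$
Averaging also over a uniform set $J$ of size $a\le\nu/2$ and a uniform $i\notin J$, define
$$\psi_t^l(a)=\mathbb E\sum_{\pi\in\Pi_l(J)}\|\mathbb E[V_\pi^J\mid Z]\|^2,\qquad
\iota_t^l(a)=\mathbb E\sum_{\pi\in\Pi_l(J+i)}\|\Delta_iV_\pi^{J+i}\|^2.$$
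Here $J+i=J\cup\{i\}$. Note that $\psi_t^0=1$ and $\iota_t^0=0$. We must bound $\psi_t^D(0)$.

*Step 1: revealing one more cell.* By orthogonality,
$$\iota_t^l(a)=\psi_t^l(a+1)-\mathbb E\sum_{\pi\in\Pi_l(J+i)}\|\mathbb E[V_\pi^{J+i}\mid Z]\|^2.$$
Keep only $\pi\in\Pi_l(J)$ in the last sum. If $\pi$ has $j$ stars, the average of $V_\pi^{J+i}$ over $i\notin J$ is $(1-\frac j{\nu-a})V_\pi^J$. With $\beta=4D/\nu\le1/4$, Jensen's inequality gives
$$0\le\iota_t^l(a)\le\psi_t^l(a+1)-(1-\beta)\psi_t^l(a).\tag{6}$$

*Step 2: one step of the stream.* Let $M^i$ be the next state if cell $i$ is drawn, and put $\Delta_i'V=\mathbb E[V\mid Z,M^i]-\mathbb E[V\mid Z]$. Forgetting $M_t$ and the drawn cell can only reduce the second moment of a conditional expectation. Hence
$$\psi_{t+1}^l(a)\le\psi_t^l(a)+\frac1\nu\,\mathbb E\sum_i\sum_{\pi\in\Pi_l(J)}\|\Delta_i'V_\pi^J\|^2.$$
Given $(Z,X_i)$, the state $M^i$ is independent of $X$. Thus $\Delta_i'V=\mathbb E[\Delta_iV\mid Z,M^i]$. This vanishes for $i\in J$, and its second moment is at most that of $\Delta_iV$.

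Let $i\in I_k\setminus J$. If $k>l$ or $\pi_k\ne*$, then $V_\pi^J=V_\pi^{J+i}$. Otherwise $V_\pi^J=V_\pi^{J+i}+V_{\pi'}^{J+i}$, where $\pi'$ has $i$ in position $k$. For $k<l$, these $\pi'$ are distinct elements of $\Pi_l(J+i)\setminus\Pi_l(J)$, so $\iota_t^l$ accounts for them. Only the case $k=l$ produces a new term, and
$$\psi_{t+1}^l(a)\le\psi_t^l(a)+2\iota_t^l(a)+2\mathcal S,\qquad
\mathcal S=\frac1\nu\,\mathbb E\sum_{i\in I_l\setminus J}\sum_\rho\|\mathbb E[U_iV_\rho^J\mid Z,M^i]\|^2.\tag{7}$$
Here $\rho$ ranges over all $J$-patterns of length $l-1$.

*Step 3: information about one cell.* For $i\notin J$, let $H_i$ be the relative entropy, with respect to $\gamma_d$, of the law of $W_i$ given $(Z,M^i)$. Let $H_i'$ be that of the law of $X_i$ given $Z$, with respect to its prior. Apply the counting bound conditionally on $(u,X_J)$, and use superadditivity of relative entropy with respect to a product measure. Each of the inequalities
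$$H_i\le3\bar sd,\qquad \sum_{i\notin J}H_i'\le2\bar sd\tag{8}$$
then fails with probability at most $e^{-d}$.

Now fix $Z$, so that $h=h_t$ is a function of $W_i$. The state $M^i$ is a randomized function of $y=\xi_i+h$. By convexity, the chain rule and a change of variables,
$$\mathbb E[H_i\mid Z]\le\mathrm{KL}\big(\mathrm{Law}(W_i,y\mid Z)\,\|\,\gamma_d\otimes N(0,\sigma^2I)\big)
=H_i'+\mathbb E\Big[\frac{2\langle\xi_i,h\rangle+\|h\|^2}{2\sigma^2}\,\Big|\,Z\Big].$$
The variational inequality bounds $\mathbb E[\langle\xi_i,h\rangle/\sigma^2\mid Z]$ by $H_i'+d/(2\nu)$. Hence $\mathbb E[H_i\mid Z]\le2H_i'+d/\nu$. On the second event in (8), which depends only on $Z$,
$$\sum_{i\notin J}\mathbb E[H_i\mid Z]\le5\bar sd.\tag{9}$$

*Step 4: bounding $\mathcal S$.* Split $\rho$ after its last star. This writes it uniquely as $(\pi,w)$, where $\pi\in\Pi_k(J)$, $0\le k<l$, and $w$ is a word with letters in $J$. The matrices $U_w$ are functions of $Z$. With $\bar V=\mathbb E[V_\pi^J\mid Z]$, the tower property gives
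$$\mathbb E[U_iV_\rho^J\mid Z,M^i]=\mathbb E\big[U_iU_w(\bar V+\Delta_iV_\pi^J)\mid Z,M^i\big].$$

Suppose (5) holds for words with letters in $J$. For vectors $b_w$ with $\sum_w\|b_w\|^2=1$, consider the linear map $\mathcal LW_i=\sum_wU_w^TU_i^Tb_w$. For a unit vector $z$,
$$\langle\mathcal LW_i,z\rangle=\Big\langle U_i,\sum_wb_w(U_wz)^T\Big\rangle_F\le3^{l-k}\|W_i\|_F,$$
where we applied (5) to each row of the second matrix. Apply (4) to $3^{k-l}\mathcal L$, use Cauchy–Schwarz, and take the supremum over $(b_w)$. We obtain
$$\sum_w\|\mathbb E[U_iV_{(\pi,w)}^J\mid Z,M^i]\|^2\le2\cdot9^{l-k}\Big(\frac{2H_i}d\|\bar V\|^2+\Big(2+\frac{4H_i}d\Big)\mathbb E\big[\|\Delta_iV_\pi^J\|^2\mid Z,M^i\big]\Big).$$

Use (9) for the first term and the first inequality of (8) for the second. Since $i\in I_l$ and $k<l$, we have $V_\pi^J=V_\pi^{J+i}$. Therefore
$$\mathcal S\le\sum_{k<l}9^{l-k}\Big(\frac{20\bar s}\nu\psi_t^k(a)+28\bar s\,\iota_t^k(a)\Big)+\nu^{CD}e^{-d/8}.\tag{10}$$
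The last term covers the failure of (5) or (8), by Cauchy–Schwarz. Indeed, there are at most $(\nu+1)^D$ patterns, and each vector has fourth moment at most $(C\nu)^{4D}$.

*Step 5: the initial state.* Let $t=0$ and $\pi\in\Pi_l(J)$ with $l\ge1$. Since $u$ is independent of $(X,M_0)$,
$$\mathbb E\|\mathbb E[V_\pi^J\mid Z]\|^2=\frac1d\,\mathbb E\|\mathbb E[T_l\cdots T_1\mid M_0,X_J]\|_F^2.$$
Condition further on all data outside $I_l\setminus J$. This can only increase the right side, and it fixes $T_1,\dots,T_{l-1}$. Given these data, (4) and the counting bound show that the conditional mean of $T_l$ has expected squared Frobenius norm at most $2\nu\bar s$. Hence
$$\psi_0^l(a)\le\bar s\,\nu^{CD}/d\qquad(l\ge1).\tag{11}$$

*Step 6: summation.* Put $\psi_t=\sum_{l=0}^D(1000\bar s)^{-l}\psi_t^l$, and define $\iota_t$ in the same way. Then $\psi_t\ge1$, and (11) gives $\psi_0\le2$. Since $\sum_{j\ge1}(9/(1000\bar s))^j\le1/(100\bar s)$, (7) and (10) imply
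$$\psi_{t+1}(a)\le(1+1/\nu)\psi_t(a)+3\iota_t(a).$$
Sum over $0\le a\le b$, where $b+3\le4t_0$, and telescope using (6):
$$\sum_{a=0}^b\psi_{t+1}(a)\le(1+4\beta)\sum_{a=0}^b\psi_t(a)+3\psi_t(b+1)\le(1+4\beta)\sum_{a=0}^{b+3}\psi_t(a).$$
The last step uses $\psi_t(a+1)\ge(1-\beta)\psi_t(a)$ and $(1-\beta)^{-2}\le1+4\beta$. Because $4\beta t_0\le1$, iteration gives, for $t\le t_0$,
$$\tfrac34(t_0+1)\psi_t(0)\le\sum_{a=0}^{t_0}\psi_t(a)\le e\sum_{a=0}^{4t_0}\psi_0(a)\le8e(t_0+1).$$
Thus $\psi_t(0)\le30$. ∎

#### (ii) Hiding a product of rotations

**Lemma 3.** *Let $A_1,\dots,A_D$ be independent Haar orthogonal $d\times d$ matrices, independent of $X$, and put $P=A_D\cdots A_1$. For $i\in I_l$, let $Y_i=A_l+\lambda W_i$, where $\lambda\ge200\sqrt{\bar s}$. Consider a masked stream in which $h_t$ reads $Y_i$ in place of $W_i$. Allow $M_0$ to depend arbitrarily on $(A,X)$, with $u$ independent of $(A,X,M_0)$. Then, for $t\le t_0$ and every function $x=x(u,M_t)$ with $\|x\|\le1$,*
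$$\mathbb E\langle x,Pu\rangle^2\le7\cdot2^{-D}.$$

*Proof.* We first derive an integration by parts formula, in the manner of [25, 18]. For orthogonal $A$, the map $\mathcal P_A(W)=\frac12(W-AW^TA)$ is an orthogonal projection of matrix space.

Let $A$ be Haar and $g$ smooth. The derivative of $g(A)A_{jb}$ in the direction $(e_ae_j^T-e_je_a^T)A$ has mean zero, by invariance. Summing over $j$ gives the $(a,b)$ entry of
$$(d-1)\,\mathbb E[gA]=2\,\mathbb E[\mathcal P_A\nabla g].$$
Now regard $(A,Y,\xi)$ as the underlying variables. Apply this identity to $g$ times the conditional density of $Y$, whose logarithmic gradient in $A_l$ is $\frac d\lambda\sum_{i\in I_l}W_i$. With $U_i=\mathcal P_{A_l}W_i$ for $i\in I_l$, we get
$$\mathbb E[gA_l]=\alpha\,\mathbb E[g\Sigma_l]+\frac2{d-1}\mathbb E[\mathcal P_{A_l}\nabla_lg],\qquad \alpha=\frac{2d}{(d-1)\lambda}\le\frac3\lambda.\tag{12}$$
Here $\nabla_l$ differentiates in $A_l$ with $Y$ held fixed. No smoothness in the other variables is needed.

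The initial state need not depend smoothly on $A$, so we replace it. Let $\omega$ collect the draws and coins of the stream. Let $x_z$ be the output when the initial state is $z$. It is a function of $(z,Y,\xi,u,\omega)$ alone. Define
$$\mathcal G_z=\mathbb E_{u,\omega}\langle x_z,Pu\rangle^2,\qquad p_z=\frac{\exp(d^{3/2}\mathcal G_z)}{\sum_{z'}\exp(d^{3/2}\mathcal G_{z'})}.$$
The entropy of $(p_z)$ is at most $\bar sd$, so
$$\mathbb E\langle x,Pu\rangle^2\le\mathbb E\max_z\mathcal G_z\le\mathbb E\sum_zp_z\langle x_z,Pu\rangle\langle x_z,A_D\cdots A_1u\rangle+\frac{\bar s}{\sqrt d}.\tag{13}$$
For a fixed matrix $Q$ we have $\mathbb E_u\|Qu\|\le\|Q\|_F/\sqrt d$. It follows that $\|\nabla_l\mathcal G_z\|_F\le2/\sqrt d$, and hence $\|\nabla_l\log p_z\|_F\le4d$.

In the last inner product of (13), use (12) to replace $A_l$ by $\alpha\Sigma_l$, for $l=1,\dots,D$ in turn. At stage $l$ this inner product is $a^TA_lTu$, where $\|a\|\le1$ and $T=\alpha^{l-1}\Sigma_{l-1}\cdots\Sigma_1$. Neither $a$ nor $T$ depends on $A_l$ when $Y$ is fixed. The derivative therefore falls on $\langle x_z,Pu\rangle$, whose gradient has Frobenius norm at most one, or on $p_z$, which does not depend on $u$. The error at this stage is at most
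$$\frac2{d-1}\,\mathbb E\sum_zp_z\big(\|Tu\|+\|(\mathcal P_{A_l}\nabla_l\log p_z)Tu\|\big)\le\frac{2(1+4\sqrt d)}{d-1}\,\mathbb E\|T\|.$$
Since $\mathbb E\|T\|\le(C\nu)^D$, all errors, including that in (13), total at most $2^{-D}$.

The main term is $\alpha^D\,\mathbb E[\langle x,Pu\rangle\langle x,\Sigma_D\cdots\Sigma_1u\rangle]$, for the stream whose initial state is drawn from $(p_z)$. Conditionally on $A$, this is a masked stream as in (i). Moreover, $\langle x,Pu\rangle x$ is then a function of $(u,M_t)$ with norm at most one. By Lemma 2, the main term is at most
$$\sqrt{30}\,\big(\alpha\sqrt{1000\bar s}\big)^D\le6\cdot2^{-D}.\qquad∎$$

#### (iii) The hard instance

Let $n'=\max\{m,n\}$. A bound of $n'/4$ queries is immediate. Take $f=\frac12\|x\pm e_1\|^2$ up to a constant, with the random sign carried by just one component of the larger sum. With at most $n'/4$ queries, the success probability is at most $5/8$.

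Let $D$ be the least even integer above $C_1\log(\bar n\kappa)$, for a large constant $C_1$. Set
$$d=\Big\lfloor\frac p{D+1}\Big\rfloor,\qquad \nu=D\Big\lfloor\frac{n'}{D^2}\Big\rfloor,\qquad \bar s=20sD,\qquad \lambda=300\sqrt{\bar s},$$
$$N=\Big\lfloor\frac{c_1\sqrt\kappa}{s^{1/4}D^{9/4}}\Big\rfloor,\qquad R^2=2N(D+1),\qquad \delta=\frac1{8N},\qquad \mu=\frac1{16R^4},$$
where $c_1$ is a small constant. If $N=0$, the bound $n'/4$ already proves the theorem. Otherwise $Nt_0\ge c\,\bar n\sqrt\kappa\,s^{-1/4}D^{-17/4}$, so it suffices to rule out algorithms with $Nt_0$ queries.

**The objective.** Write $x=(x_0,\dots,x_D)$ with $x_l\in\mathbb R^d$. Any remaining coordinates carry only the term $\frac\mu2\|\cdot\|^2$, and we ignore them. Draw independent Haar matrices $A_l$ and an independent uniform orthonormal family $u_1,\dots,u_{2N}$. Put
$$u_k^l=A_l\cdots A_1u_k,\qquad a_{k,l}(x)=\langle u_k^l,x_l\rangle,$$
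with $u_k^0=u_k$, and define
$$g(x)=\frac12(a_{1,0}-1)^2+\frac12\sum_{l=1}^D\|x_l-A_lx_{l-1}\|^2+\frac12\sum_{k=1}^{2N-1}\big(|a_{k,D}-a_{k+1,0}|-\delta\big)_+^2.$$
We call the $k$-th term of the last sum *gate $k$*. The function $g$ is nonnegative, convex and $6$-smooth.

Let $\chi(x)=\chi_0(\|x\|/R)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,2]$ and zero on $[3,\infty)$. Then $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$, so $\chi g$ is $C$-smooth. Set
$$f(x)=\chi(x)g(x)+C_2(\|x\|-R)_+^2+\frac\mu2\|x\|^2.$$
The first two terms are convex on $\|x\|<2R$. On $\|x\|>3R/2$, the second has Hessian at least $\frac23C_2I$, so their sum is locally convex for large $C_2$. Hence $f$ is $\mu$-strongly convex.

The point with blocks $\sum_ku_k^l$ has norm $R$ and is a zero of $g$. Thus $f(x^*)\le\mu R^2/2$, which gives $\|x^*\|\le R$ and $2g(x^*)\le\mu R^2$. By Bessel's inequality,
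$$\|x_l-A_lx_{l-1}\|^2\ge\sum_k(a_{k,l}-a_{k,l-1})^2.$$
Telescope along the $R^2$ numbers $a_{k,l}$ in lexicographic order and apply Cauchy–Schwarz. For all $k,l$, this yields
$$|a_{k,l}(x^*)-1|\le R\sqrt{2g(x^*)}+2N\delta\le\tfrac12.\tag{14}$$

**The components.** Put $f_0=f+\chi\sum_l\langle x_l,A_lx_{l-1}\rangle$. Because the $A_l$ are orthogonal, $f_0$ depends on them only through the vectors $u_k^D$ in the gates.

Form $\nu$ cells of $D$ indices each, and divide the cells equally among $D$ layers. Draw independent $W_{ij}\sim\gamma_d$ and masks $\xi_i\sim N(0,\sigma^2I)$. For member $j$ of a cell $i\in I_l$, define
$$A_{ij}=A_l+\lambda\sum_{j'=1}^D(W_{ij'}-W_{ij}),$$
$$f_{ij}(x)=f_0(x)-\frac{n'}\nu\chi(x)\langle x_l,A_{ij}x_{l-1}\rangle+(-1)^j\langle\xi_i,(x,1)\rangle.$$
The remaining $n'-D\nu$ components equal $f_0$. The Gaussian matrices and the masks cancel within each cell, and each layer has $\nu$ components. The average of all components is therefore exactly $f$.

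A reply from $f_{ij}$ is equivalent to the pair $(\nabla f_{ij},\,f_{ij}-\langle\nabla f_{ij},x\rangle)$. This pair equals the corresponding pair for $f_0$ plus
$$(-1)^j\big(\xi_i+h(x,i,j,A_{ij})\big)\tag{15}$$
for an explicit function $h$. Suppose all $\|W_{ij}\|\le3$. Then $\|A_{ij}\|\le1+6\lambda D$, so every component is $CD^2\lambda$-smooth, and $\|h\|\le\bar h:=CD^2\lambda R^2$ everywhere.

Choose $\sigma^2=2\nu\bar h^2/d$. With probability at least $0.99$, all these matrix bounds hold and all masks have norm at most $(\bar n\kappa)^C$. Call such instances *valid*.

**The composition.** Number the components $f_1,\dots,f_{n'}$. If $n\ge m$, take
$$G_j(x)=(x,0),\qquad F_i(x,z)=f_i(x).$$
If $m>n$, let $b=(\bar n\kappa)^C$ bound all $\|\nabla(f_j-f_0)\|$ on valid instances, and take
$$G_j(x)=\big(x,(f_j-f_0)(x)/b\big),\qquad F_i(x,z)=f_0(x)+bz.$$
In both cases, valid instances satisfy (a)–(e) with $\Gamma=(\bar n\kappa)^C$ and
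$$L/\mu\le CD^2\lambda R^4\le CD^{9/2}\sqrt s\,N^2\le\kappa.$$
Every query either evaluates a uniformly random component at one point $x$, or reveals at most $f_0(x)$ and $\nabla f_0(x)$.

#### (iv) One gate per phase

Suppose an algorithm with $Nt_0$ queries has accuracy $1/4$. On our random instance it succeeds with probability at least $0.66$. By averaging, we may fix its seed.

Divide the run into $N$ phases of $t_0$ steps. Define an *ideal run*, with the same randomness, by making three changes in phase $k$:

- Gates $k,k+1,\dots$ are deleted from $f_0$.
- The vector $h$ in (15) is replaced by zero whenever $\|h\|>\bar h$.
- From the $D$-th visit to a cell within the phase onward, replies from that cell are ignored.

The second change has no effect on valid instances. The third has an effect with probability at most $N\nu(t_0/\nu)^D\le N\nu16^{-D}\le0.01$. The first has no effect if every query in phase $k$ with $\|x\|\le3R$ satisfies
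$$|a_{k',D}(x)|\le\delta/2\quad(k'\ge k),\qquad |a_{k',0}(x)|\le\delta/2\quad(k'>k).\tag{16}$$
We claim that in the ideal run, each quantity in (16), multiplied by $\mathbf 1\{\|x\|\le3R\}$, has second moment at most $63R^22^{-D}$.

For $k'>k$, the run up to the end of phase $k$ does not use $u_{k'}$. Given the matrices, $u_1,\dots,u_k$ and the run, this vector is uniform on the unit sphere of a $(d-k)$-dimensional space. The second moment is thus at most $9R^2/(d-k)$, which is small enough.

It remains to treat $a_{k,D}$. For each cell, draw in advance the list of members to be used on its successive visits in this phase. The first $D-1$ entries omit some member $e_i$. For $j\ne e_i$,
$$A_{ij}=(A_l+\lambda W_{ie_i})+\lambda\sum_{j'\ne e_i}W_{ij'}-\lambda DW_{ij}.\tag{17}$$
Condition on these lists, on all $W_{ij}$ with $j\ne e_i$, and on all $u_{k'}^l$ with $k'<k$. Let $d'=d-k+1\ge d/2$. Let the columns of $E_l$ be an orthonormal basis of the orthogonal complement of $\{u_{k'}^l:k'<k\}$. Condition also on the blocks of $W_{ie_i}$ other than $E_l^TW_{ie_i}E_{l-1}$. Then
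$$A_l'=E_l^TA_lE_{l-1},\qquad W_i'=\sqrt{d/d'}\,E_l^TW_{ie_i}E_{l-1},\qquad u=E_0^Tu_k$$
are independent. They are Haar, distributed as $\gamma_{d'}$, and uniform on the sphere, respectively. Moreover, $u_k^D=E_DA_D'\cdots A_1'u$.

The phase satisfies the hypotheses of Lemma 3 in dimension $d'$:

- Earlier ideal phases do not use $u_k$. Hence $u$ is independent of the initial state and the remaining data jointly.
- The truncated $f_0$ is determined by $u$ and the conditioned variables.
- By (15) and (17), a reply is a masked function of $A_l'+\lambda'W_i'$, where $\lambda'=\lambda\sqrt{d'/d}\ge200\sqrt{\bar s}$. Also $\bar h^2\le\sigma^2d'/\nu$.
- We add a visit counter for each cell to the state, which identifies the member $j$. The number of bits is at most $s(2p+1)+d\le\bar sd'$.
- A step that evaluates only $f_0$ is simulated by ignoring the drawn cell. Fresh coins decide when a leftover index is drawn.

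Apply Lemma 3 to $E_D^Tx_D\,\mathbf 1\{\|x\|\le3R\}/(3R)$. This proves the claim.

There are $Nt_0$ queries and at most $4N$ conditions in (16) for each. By Markov's inequality, some condition fails with probability at most
$$Nt_0\cdot4N\cdot\frac{63R^22^{-D}}{(\delta/2)^2}\le C\bar nN^5D\,2^{-D}\le0.01,$$
provided $C_1$ is large. The real and ideal runs therefore agree with probability at least $0.97$.

Finally, let $w$ be the unit vector with blocks $\frac{\sqrt2}R\sum_{k>N}u_k^l$. By (14), $\langle x^*,w\rangle\ge R/\sqrt8$. An output with $\|\hat x-x^*\|\le R/4$ must therefore satisfy
$$\|\hat x\|\le2R,\qquad \langle\hat x,w\rangle\ge R/10.$$
The ideal run never uses $u_{N+1},\dots,u_{2N}$. Given everything else, $w$ is uniform on the unit sphere of a $(d-N)$-dimensional space. The ideal output meets both conditions with probability at most $400/(d-N)\le0.01$.

The real run thus succeeds with probability at most $0.04$, a contradiction. This proves Theorem 2. ∎
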